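# Exact convergence rates of the natural policy gradient in control randomisation and application to optimal switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control randomisation replaces a switching control by the intensity of a point process. This makes policy gradient methods available, although in general no intensity is optimal. We determine how fast the natural gradient flow on intensities approaches the optimal value when it is run without entropy penalty or intensity schedule. For nondegenerate diffusions, in any dimension and with any number of regimes, the error at flow time $s$ is asymptotic to $\mathbb E[N]/s$, where $N$ is the number of switches of the optimal strategy. This holds under a regularity condition on the switching boundaries, which we verify for a class of starting and stopping problems. We also compute the accumulated error up to $o(1)$, which gives the first two terms of the bias of entropy-regularised switching. Without switching costs the flow is slower: for a class of regular control problems with two actions, the error is asymptotic to an explicit multiple of $(\log s/s)^{2/3}$.

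## 1 Introduction

Policy gradient methods in continuous time were developed for regular controls of diffusions in [11], following [19]. Denkert, Pham and Warin [3] extended them to switching and other problems by means of control randomisation [2, 13]. In their approach the policy is the jump intensity of the control, and the gradient is a sum of advantages over the jump times. They observe that the supremum over intensities is usually not attained, and they propose to send the intensity to infinity along a prescribed schedule.

We ask what the absence of an optimiser costs. If the gradient of [3] is left to raise the intensities by itself, how large is the error after a flow time $s$, and which feature of the control problem determines it? We study the natural gradient [12], with an exact critic and no restriction on the policy class. Let $V$ be the optimal value, $J^s$ the reward of the current policy and $N$ the number of switches of the optimal strategy. If the switching boundaries are regular in the sense of Assumption C, we prove that
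$$
s\,(V-J^s)\longrightarrow \mathbb E[N].
$$
Each switch thus contributes exactly $1/s$, whatever the volatility, the rewards, the costs and the dimension. The limit comes from the expansion
$$
\int_0^s (V-J^r)\,dr=\mathbb E\Big[\sum_{n=1}^N\log\frac{sH_n}{e\,\ell}\Big]+(m-1)\ell T+o(1).
$$
Here $m$ is the number of regimes, $\ell$ is the initial intensity, and $H_n$ is the loss per unit time from postponing the $n$-th switch.

The closest earlier work is by Dong [6]. For switching up to an exit time, he bounds the bias caused by an entropy penalty of weight $\varepsilon$ by $O(\varepsilon\log\frac1\varepsilon)$, and expects this order to be sharp. He also proves the rate $O(\log s/\sqrt s)$ for an annealed mirror descent flow. Our flow is the finite-horizon, zero-temperature version of his. The same order of bias was obtained for stopping in [5], and convergence of the finite-horizon switching values in [10]. The link between natural gradient flows and entropy-regularised problems, recalled in Section 2, is not new. Müller and Cayci [17] use it to obtain exponential rates for finite Markov decision processes; see [18] for entropy annealing with regular controls. Through this link, our expansion shows that in finite horizon the order $\varepsilon\log\frac1\varepsilon$ is sharp, and identifies its coefficient and the next term. It also shows that the loss of the regularised *policy* carries no logarithm. A similar separation is known in entropic optimal transport [16].

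The proof analyses a layer of width $s^{-1/2}$ around the switching boundary. Layers of this kind appear for discretised stopping in [7] and, through matched asymptotics, for penalised American options in [9]. Ours is governed by the equation $\frac12\theta''=e^\theta-1$, whose first integral gives the constant.

Section 2 defines the flow. Section 3 proves the main result, Theorem 3.6. Section 4 checks its hypotheses for starting and stopping problems, and then computes the slower rate that appears when the switching costs vanish.

## 2 Natural gradient flow for Markovian randomised problems

### 2.1 Randomised problem setup

Let $A$ be a set of $m\ge2$ regimes. Given an $A$-valued control $I$, the state in $\mathbb R^d$ follows
$$
dX_t=b_{I_t}(t,X_t)\,dt+\sigma_{I_t}(t,X_t)\,dW_t .
$$
We write $z=(t,x)$, $Z_t=(t,X_t)$ and $\mathcal L_i=\partial_t+b_i\cdot\nabla+\frac12\operatorname{tr}(\sigma_i\sigma_i^\top\nabla^2)$. Starting from $z$ in regime $i$, the reward is
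$$
\mathbb E\Big[g(X_T)+\int_t^T f_{I_r}(Z_r)\,dr-\sum_{t\le r\le T}c_{I_{r-}I_r}\Big],
$$
with constant costs $c_{ij}\ge0$ and $c_{ii}=0$. Its supremum over switching controls is $V_i(z)$.

**Assumption A.** The functions $b_i,\sigma_i,f_i$ are bounded and Lipschitz, $\sigma_i\sigma_i^\top$ is uniformly elliptic, and $g\in C_b^3(\mathbb R^d)$.

We extend the data to $t\in[-1,0]$ by freezing them at time $0$, so that $t=0$ is not a boundary. Equations are understood in $W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$, and Itô's formula is used in Krylov's form for such functions.

A *policy* is a family $\lambda=(\lambda_{ij})_{i\ne j}$ of bounded measurable nonnegative functions of $z$. Under $\mathbb P^\lambda$ the regime jumps from $i$ to $j$ with intensity $\lambda_{ij}(Z_t)$. The corresponding reward $J_i(z,\lambda)$ is at most $V_i(z)$, and is the unique bounded solution of
$$
\mathcal L_iJ_i+f_i+\sum_{j\ne i}\lambda_{ij}(J_j-J_i-c_{ij})=0,\qquad J_i(T,\cdot)=g. \tag{2.1}
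$$

### 2.2 Representation of the flow

Perturb $\log\lambda$ in a bounded direction $\psi=(\psi_{ij})$. By the policy gradient formula of [3], the derivative of the reward is
$$
\mathbb E^\lambda\Big[\sum_{\text{jumps } i\to j}\psi_{ij}\,(J_j-J_i-c_{ij})\Big], \tag{2.2}
$$
where the functions are evaluated at the jump points. The Fisher information of $\mathbb P^\lambda$ in this direction is $\mathbb E^\lambda[\sum_{\text{jumps}}\psi_{ij}^2]$. The natural gradient flow started from a constant intensity $\ell>0$ is therefore
$$
\partial_s\log\lambda^s_{ij}=J^s_j-J^s_i-c_{ij},\qquad \lambda^0_{ij}\equiv\ell,\qquad J^s:=J(\cdot,\lambda^s). \tag{2.3}
$$
The relative entropy of a policy with respect to the initial one is
$$
\mathrm{KL}_i(z,\lambda)=\mathbb E^\lambda\int_t^T\sum_{j\ne I_r}\Big(\lambda_{I_rj}\log\frac{\lambda_{I_rj}}{\ell}-\lambda_{I_rj}+\ell\Big)(Z_r)\,dr .
$$
The next statement is the analogue for intensities of the central path property in [17].

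**Proposition 2.1.** *Under Assumption A, the flow (2.3) has a unique global solution, and $J^s$ is nondecreasing in $s$. The function $U^s=\int_0^sJ^r\,dr$ satisfies*
$$
\lambda^s_{ij}=\ell\,e^{U^s_j-U^s_i-sc_{ij}},\qquad \mathcal L_iU^s_i+sf_i+\sum_{j\ne i}(\lambda^s_{ij}-\ell)=0, \tag{2.4}
$$
$$
U_i^s(z)=\max_\lambda\big\{sJ_i(z,\lambda)-\mathrm{KL}_i(z,\lambda)\big\}, \tag{2.5}
$$
*and the maximum is attained at $\lambda^s$.*

*Proof.* In integral form, (2.1) is a linear Volterra equation. Hence $J$ depends smoothly on $\log\lambda$ in the supremum norm, and (2.3) has a unique local solution. By (2.2), $\partial_sJ^s\ge0$. Thus $J^0\le J^s\le V$, the right-hand side of (2.3) stays bounded, and the solution is global.

Along the flow, the sum in (2.1) equals $\partial_s\sum_j\lambda^s_{ij}$. Integrating (2.3) and (2.1) in $s$ gives (2.4). Finally,
$$
\ell(e^a-1)=\max_{\lambda\ge0}\{\lambda a-\lambda\log(\lambda/\ell)+\lambda-\ell\},
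$$
with maximiser $\ell e^a$. We take $a=U^s_j-U^s_i-sc_{ij}$ and apply Itô's formula to $U^s_{I_t}(Z_t)$ under $\mathbb P^\lambda$ to obtain (2.5). ∎

We shall study the accumulated error
$$
w^s:=sV-U^s=\int_0^s(V-J^r)\,dr .
$$
It is nonnegative, nondecreasing and concave in $s$. For a fixed initial condition $(0,x_0)$ in regime $a_0$, we put $\mathcal R(s)=w^s_{a_0}(0,x_0)$. Then $\mathcal R'(s)$ is the error of the policy $\lambda^s$.

## 3 Application to optimal switching problems

Throughout this section we impose Assumption A and the following usual condition.

**Assumption B.** $c_{ij}>0$ for $i\ne j$, and $c_{ik}<c_{ij}+c_{jk}$ for $j\notin\{i,k\}$.

### 3.1 Switching regions and an upper bound

We use the parabolic distance $|x-x'|\vee|t-t'|^{1/2}$. Its open balls are $Q_r(z)$, and $Q_r^+(z)$ is the part of $Q_r(z)$ after time $t$. Set
$$
u_{ij}=V_i-V_j+c_{ij}\ge0,\qquad S_{ij}=\{u_{ij}=0\},\qquad S_i=\bigcup_{j\ne i}S_{ij}.
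$$
Fix $\delta_0\in(0,\frac14)$ such that $4\delta_0$ is smaller than all the positive numbers $c_{ij}$ and $c_{ij}+c_{jk}-c_{ik}$ in Assumption B.

We recall some standard facts. The $V_i$ are bounded and Lipschitz for the parabolic distance. Since $u_{ij}+u_{jk}\ge4\delta_0$ and $u_{ij}(T,\cdot)=c_{ij}$, the set $\{u_{ij}<2\delta_0\}$ is at positive distance from $S_j$ and from $\{t=T\}$. By Schauder estimates for $V_j$, the *cost of delay*
$$
H_{ij}:=-\mathcal L_iV_j-f_i=f_j-f_i+(\mathcal L_j-\mathcal L_i)V_j
$$
is bounded and continuous on $\{u_{ij}<\delta_0\}$. Near $S_i$, the obstacle for $V_i$ is thus a maximum of finitely many $C^{1,2}$ functions. The theory of the obstacle problem [1] gives $V_i\in W^{1,2}_{p,\mathrm{loc}}$ and
$$
\mathcal L_iV_i+f_i=-H_i,\qquad 0\le H_i\le C\mathbf 1_{S_i},\qquad H_i=H_{ij}\ \text{ a.e. on }S_{ij}. \tag{3.1}
$$
The constant depends on the costs only through $\delta_0$.

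It is optimal to stay in regime $i$ until $Z$ reaches some $S_{ij}$, and then to switch to $j$. Let $\bar N_i(z)$ be the expected number of switches of this strategy. It is bounded, since the rewards are bounded and the costs are positive.

**Proposition 3.1.** *There is a constant $C$ such that $w^s_i(z)\le\bar N_i(z)\log s+C$ for all $s\ge1$, $i$ and $z$. In particular, $V_i-J_i^s\le(\bar N_i\log s+C)/s$.*

*Proof.* We may assume that $s$ is large. Add $\varepsilon=(\log s)/s$ to every switching cost, and mark the objects of the new problem by $\varepsilon$. Using the old optimal strategy in the new problem gives $V^\varepsilon\ge V-\varepsilon\bar N$.

Let $\lambda$ switch at rate $s$ to an optimal target on $S_i^\varepsilon$, and never switch elsewhere. Let $n$ be its expected number of switches. The expected time it spends in the switching regions is $n/s$, so Itô's formula and (3.1) give
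$$
V^\varepsilon-J^\varepsilon(\lambda)\le Cn/s .
$$
Since also $J^\varepsilon(\lambda)\le C-4\delta_0n$, we get $n\le C$. Now $sJ(\lambda)=sJ^\varepsilon(\lambda)+n\log s$ and $\mathrm{KL}(\lambda)\le n\log s+C$. By (2.5),
$$
U^s\ge sV^\varepsilon-C\ge sV-\bar N\log s-C .
$$
The last assertion follows from $s(V-J^s)\le w^s$. ∎

We often omit the superscript $s$, and put
$$
\varphi_{ij}=w_i-w_j-\log(s/\ell).
$$
From (2.4), (3.1) and Proposition 3.1 we obtain, for $s\ge2$,
$$
\mathcal L_iw_i=\sum_{j\ne i}(\lambda_{ij}-\ell)-sH_i,\qquad 0\le w_i\le C\log s, \tag{3.2}
$$
$$
\lambda_{ij}=s\,e^{\varphi_{ij}-su_{ij}}\le s^Ce^{-su_{ij}}. \tag{3.3}
$$
By interior $L^p$ estimates, all the $w_k$ have Hölder norms at most $s^C$ away from $t=T$. On $\{u_{ij}<2\delta_0\}$ we have $u_{jk}\ge2\delta_0$ for all $k\ne j$, so the $\lambda_{jk}$ are exponentially small there in Hölder norm. Schauder estimates for $w_j$ then give
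$$
|\partial_tw_j|+|\nabla w_j|+|\nabla^2w_j|\le C\log s\qquad\text{on }\{u_{ij}<\delta_0\}. \tag{3.4}
$$

### 3.2 Regular switching points

**Definition 3.2.** A point $\bar z\in\partial S_{ij}$ is *regular* if the following hold.

1. $H_{ij}(\bar z)>0$, and $\bar z\notin S_{ik}$ for $k\notin\{i,j\}$.
2. After a rotation of $\mathbb R^d$, we have $S_{ij}=\{x_d\le\gamma(t,x_1,\dots,x_{d-1})\}$ near $\bar z$. Here $\gamma$ is the sum of a linear function of $x$ and a function whose parabolic Lipschitz constant on $Q_r(\bar z)$ tends to $0$ with $r$.

The second condition holds if $S_{ij}$ is locally one side of a $C^1$ hypersurface that is not tangent to the time slice.

We also need a radius of nondegeneracy. Fix $\kappa\in(0,\frac14]$. Let $\rho_i(z)$ be the largest $\rho\in[0,\delta_0]$ such that, for every $j\ne i$ and every $z'\in Q_\rho(z)$ with $u_{ij}(z')<\rho$:

- **(G1)** $H_{ij}(z')\ge\rho$, and $u_{ik}(z')\ge\rho$ for $k\notin\{i,j\}$;
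- **(G2)** $u_{ij}(z')\ge\rho\operatorname{dist}(z',S_{ij})^2$;
- **(G3)** if $z'\in S_{ij}$, then $|S_{ij}\cap Q_r^+(z')|\ge\kappa|Q^+_r(z')|$ for all $r\le\rho$.

The function $\rho_i$ is $1$-Lipschitz for the parabolic distance, and it is positive outside $S_i$. When $i$ and $j$ are fixed, we write $u,S,H,\varphi$ without indices and put $d_S=\operatorname{dist}(\cdot,S)$.

**Lemma 3.3.** *Let $\bar z\in\partial S_{ij}$ be regular. Let $\mathbf n$ be the outer spatial normal to $S$ at $\bar z$, normalised by $|\sigma_i(\bar z)^\top\mathbf n|=1$. If $(t_k,x_k)\in\partial S$ tends to $\bar z$ and $r_k\to0$, then, locally uniformly,*
$$
r_k^{-2}u(t_k+r_k^2t,\,x_k+r_kx)\longrightarrow H(\bar z)\,(\mathbf n\cdot x)_+^2 .
$$
*Moreover, $\rho_i(\bar z)>0$.*

*Proof.* Near $\bar z$ we have $\mathcal L_iu=H\mathbf 1_{\{u>0\}}$ by (3.1). Solutions of the obstacle problem grow at most quadratically away from their zeros, a classical consequence of Harnack's inequality. By $L^p$ estimates, the rescaled functions are therefore relatively compact. The rescaled sets $S$ converge to $\{\mathbf n\cdot x\le0\}$.

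Let $\bar{\mathcal L}=\partial_t+\frac12\operatorname{tr}(\sigma_i\sigma_i^\top(\bar z)\nabla^2)$. If $v$ is a limit, then $v-H(\bar z)(\mathbf n\cdot x)_+^2$ is annihilated by $\bar{\mathcal L}$ on $\mathbb R^{1+d}$ and vanishes on a half-space. It is analytic in $x$, so it vanishes identically.

Near $\bar z$ and for small $\rho$, (G1) holds by continuity, and (G3) holds because $S$ is almost a half-space. If (G2) failed for every $\rho$, there would be points $z_k\to\bar z$ outside $S$ with $u(z_k)/d_S(z_k)^2\to0$. Rescale by $r_k=d_S(z_k)$ around a nearest point of $S$. In the limit, $(\mathbf n\cdot x)_+^2$ would vanish at a point at distance $1$ from $\{\mathbf n\cdot x\le0\}$, which is impossible. ∎

### 3.3 The contribution of one switch

So far we only know that $|\varphi|\le C\log s$. We first remove the logarithm near the switching region.

**Lemma 3.4.** *There are $C,\beta>0$ such that the following holds for all large $s$. Suppose that*
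$$
u_{ij}(z)\le2s^{-1/2}\qquad\text{and}\qquad\rho:=\rho_i(z)\ge s^{-1/20}.
$$
*Let $Z$ start from $z=(t,x)$ and remain in regime $i$. Let $\chi$ be its exit time from $Q:=Q_{s^{-1/10}}(z)$, and let $K_\tau$ be the time it spends in $S$ before $\tau$. Then*
$$
\mathbb P(K_\chi<s^{-2/5})\le Cs^{-\beta}, \tag{3.5}
$$
$$
\mathbb E\int_t^\tau se^{-su(Z_r)/2}\,dr\le C\big(\rho^{-1}+s\,\mathbb E K_\tau\big)\quad\text{for all stopping times }\tau\le\chi, \tag{3.6}
$$
$$
\log\rho-C\le\varphi(z)\le C. \tag{3.7}
$$

*Proof.* On $Q$ we have $u\le Cs^{-1/10}<\rho$, so (G1) and (G2) hold there. In particular, $d_S(z)\le\sqrt2\,s^{-9/40}\le s^{-1/5}$. By (3.2)–(3.4) and (G1),
$$
\mathcal L_i\varphi=se^{\varphi-su}-sH\mathbf 1_S+O(\log s)\qquad\text{on }Q. \tag{3.8}
$$

*Step 1: one trial.* We use the Krylov–Safonov estimate [14] in the following form. If a set fills a given fraction of $Q_r^+(z')$, with $r\le1$, then the diffusion started at $z'$ spends an expected time at least $cr^2$ in that set before leaving $Q_r(z')$.

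Let $z'\in Q$ and $d_S(z')\le a\le s^{-1/10}$. Apply (G3) with radius $Ma/2$ at a point of $S$ nearest to $z'$. For large $M$, it shows that $S$ fills a fraction of $Q^+_{Ma}(z')$ that is bounded below independently of $M$. The time spent in $S$ before leaving $Q_{Ma}(z')$ is at most $M^2a^2$, and its mean is at least $cM^2a^2$. We can therefore fix $M$ and $p>0$ such that
$$
\mathbb P_{z'}\big(Z\text{ spends a time at least }a^2\text{ in }S\text{ before leaving }Q_{Ma}(z')\big)\ge p. \tag{3.9}
$$

*Step 2: proof of (3.5).* Put $a_k=(2M+1)^ks^{-1/5}$. At the exit time from $Q_{a_k}(z)$ we have $d_S\le2a_k$. By (3.9), with conditional probability at least $p$, the process then spends a time at least $s^{-2/5}$ in $S$ before leaving $Q_{a_{k+1}}(z)$. At least $c\log s$ of these balls lie in $Q$, which gives (3.5).

*Step 3: proof of (3.6).* We claim that, for all $a>0$,
$$
\mathbb E\int_t^\tau\mathbf 1_{\{d_S(Z_r)\le a\}}\,dr\le C(a^2+\mathbb EK_\tau).
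$$
This is trivial for $a>s^{-1/10}$. Otherwise, start a trial when $Z$ is at a point $z'$ with $d_S(z')\le a$, end it when $Z$ leaves $Q_{Ma}(z')$, and repeat. Let $n$ be the number of trials started before $\tau$. The integral is at most $M^2a^2n$. Only the last trial can extend beyond $\tau$, so (3.9) gives $pa^2\,\mathbb En\le\mathbb EK_\tau+M^2a^2$. The claim follows.

By (G2), $\{su\le k\}\cap Q\subset\{d_S^2\le k/(\rho s)\}$. Summing the claim over $k\ge1$ with weights $se^{-(k-1)/2}$ proves (3.6).

*Step 4: the upper bound.* Let $H^*=\sup_QH$. Since $e^\varphi\ge\varphi$, equation (3.8) gives
$$
\mathcal L_i\varphi\ge s\mathbf 1_S(\varphi-H^*)-C\log s .
$$
Itô's formula for $e^{-sK}(\varphi(Z)-H^*)$ yields
$$
\varphi(z)-H^*\le C\log s\,\big(\mathbb E e^{-sK_\chi}+s^{-1/5}\big).
$$
The right-hand side tends to $0$ by (3.5).

*Step 5: the lower bound.* Let $C_1\ge1$ be the constant in (3.6), and put $B=\log(2C_1/\rho)$. Let $\tau$ be the minimum of $\chi$ and the first time at which $\varphi(Z)\ge-B$. Before $\tau$ we have $e^\varphi\le\rho/(2C_1)$, while $H\ge\rho$. By (3.8), Itô's formula and (3.6),
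$$
\varphi(z)\ge-B-\tfrac12+\mathbb E\big[\tfrac12\rho sK_\tau-C(\log s)\mathbf 1_{\{\tau=\chi\}}\big]-Cs^{-1/5}\log s .
$$
Since $\rho s^{3/5}\ge s^{11/20}$, the variable in brackets is nonnegative unless $K_\chi<s^{-2/5}$. By (3.5), $\varphi(z)\ge-B-1$ for large $s$. ∎

We now compute the limit of $\varphi$ just outside the layer.

**Lemma 3.5.** *Let $\bar z\in\partial S_{ij}$ be regular. Suppose that, as $s\to\infty$, we have $z^s\to\bar z$, $u(z^s)\le2s^{-1/2}$ and $su(z^s)\to\infty$. Then*
$$
\varphi^s(z^s)\longrightarrow\log H(\bar z)-1 .
$$

*Proof.* Write $\bar H=H(\bar z)$. By Lemma 3.3, $\rho_i$ is bounded below near $\bar z$. Constants in this proof may depend on $\bar z$.

*Step 1: the profile.* Let $\theta:\mathbb R\to(-\infty,0)$ solve
$$
\theta'=-2\sqrt{e^\theta-1-\theta}. \tag{3.10}
$$
Then $\frac12\theta''=e^\theta-1$, and $\theta$ decreases from $0$ to $-\infty$. The function $\theta''+2=2e^\theta$ has a Gaussian tail at $+\infty$. After a translation, we therefore have
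$$
\theta'(y)=-2y+o(1/y),\qquad\theta(y)=-y^2+b+o(1)\qquad(y\to+\infty)
$$
for some $b$. Inserting this in the square of (3.10) gives $b=-1$. With $y=\mathbf n\cdot x$, the function
$$
\Phi=\log\bar H+\theta(\sqrt{\bar H}\,y)+\bar Hy_+^2
$$
is thus a bounded solution on $\mathbb R^{1+d}$ of
$$
\bar{\mathcal L}\Phi=e^{\Phi-\bar Hy_+^2}-\bar H\mathbf 1_{\{y<0\}}. \tag{3.11}
$$

It is the only one. Indeed, the difference $v$ of two bounded solutions satisfies $\bar{\mathcal L}v=qv$ with $q\ge c\mathbf 1_{\{y<0\}}$ and $c>0$. Under $\bar{\mathcal L}$ the coordinate $y$ is a standard Brownian motion, which spends an infinite time in $\{y<0\}$. The Feynman–Kac formula gives $v=0$.

*Step 2: convergence in the layer.* Rescale space by $s^{-1/2}$ and time by $s^{-1}$ around any points of $\partial S$ tending to $\bar z$. By Lemma 3.3, $su$ converges to $\bar Hy_+^2$. By (3.7), the rescaled $\varphi$ is eventually bounded on each compact set, by a constant that does not depend on the set. By (3.8) and $L^p$ estimates it is relatively compact, and every limit is a bounded solution of (3.11). Hence it converges to $\Phi$.

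Fix $L>0$. By (G2), the points of $\{su=L\}$ near $\bar z$ lie within $O(s^{-1/2})$ of $\partial S$. It follows that
$$
\varphi\longrightarrow\log\bar H+\theta(\sqrt L)+L\qquad\text{uniformly on }\{su=L\}\cap Q_{s^{-1/10}}(z^s).
$$

*Step 3: from the layer to $z^s$.* Start $Z$ at $z^s$. Let $\tau$ be the minimum of $\chi$ and the hitting time of $\{su\le L\}$. Then $K_\tau=0$, so $\mathbb P(\tau=\chi)\le Cs^{-\beta}$ by (3.5). Before $\tau$,
$$
se^{\varphi-su}\le Ce^{-L/2}\,se^{-su/2}.
$$
This follows from (3.7) where $u\le s^{-1/2}$, and from $\varphi\le C\log s$ elsewhere. Itô's formula, (3.8), (3.6) and Step 2 now give
$$
\limsup_{s\to\infty}\big|\varphi(z^s)-\log\bar H-\theta(\sqrt L)-L\big|\le Ce^{-L/2}.
$$
We conclude by letting $L\to\infty$, since $\theta(\sqrt L)+L\to-1$. ∎

### 3.4 Exact convergence rate

From now on $(Z,I)$ is the optimal trajectory from $(0,x_0)$ in regime $a_0$. It switches at times $\tau_1<\dots<\tau_N<T$ to regimes $a_1,\dots,a_N$. Put $\tau_0=0$, and put $\tau_n=T$, $a_n=a_N$ for $n>N$. Define
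$$
H_n=H_{a_{n-1}a_n}(Z_{\tau_n}),\qquad\rho^*=\min_{1\le n\le N+1}\ \min_{\tau_{n-1}\le t\le\tau_n}\rho_{a_{n-1}}(Z_t).
$$

**Assumption C.**

- **(C1)** $(0,x_0)\notin S_{a_0}$, and almost surely every switch takes place at a regular point.
- **(C2)** For some choice of $\kappa$, $\mathbb E[(1+N)\log(1/\rho^*)]<\infty$.

By Lemma 3.3 and compactness, (C1) already implies that $\rho^*>0$ almost surely. Condition (C2) adds a logarithmic moment.

**Theorem 3.6.** *Let Assumptions A and B hold.*

*(i) Under (C1), we have $\mathcal R(s)=(\mathbb E[N]+o(1))\log s$, and*
$$
\liminf_{s\to\infty}s\mathcal R'(s)=\mathbb E[N],\qquad\frac1{\log s}\int_1^s\big|r\mathcal R'(r)-\mathbb E[N]\big|\frac{dr}r\longrightarrow0 .
$$

*(ii) Under (C1) and (C2),*
$$
\mathcal R(s)=\mathbb E\Big[\sum_{n=1}^N\log\frac{sH_n}{e\,\ell}\Big]+(m-1)\ell T+o(1), \tag{3.12}
$$
$$
s\big(V_{a_0}-J^s_{a_0}\big)(0,x_0)\longrightarrow\mathbb E[N]. \tag{3.13}
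$$
*Moreover, the expected number $n_s$ of switches of the policy $\lambda^s$ converges to $\mathbb E[N]$.*

*Proof. Step 1: decomposition along the optimal trajectory.* Let $s$ be large and $\delta\ge s^{-1/20}$. Let $\eta_n$ be the first time after $\tau_{n-1}$ at which
$$
\min_{j\ne a_{n-1}}u_{a_{n-1}j}(Z)\le s^{-1/2},
$$
with $\eta_n=T$ if there is none. Then $\eta_n\le\tau_n$. At time $\tau_{n-1}$ this minimum is bounded below by a positive constant. Hence it equals $s^{-1/2}$ at $\eta_n$ whenever $\eta_n<T$, and we let $j_n$ be an index attaining it.

Let $\zeta$ be the first of the times $\eta_n<T$ at which $\rho_{a_{n-1}}(Z_{\eta_n})<\delta$, with $\zeta=T$ if there is none. Put $B_n=\{\eta_n<\zeta\}\in\mathcal F_{\eta_n}$. On $\{\rho^*\ge\delta\}$ we have $\zeta=T$, and $B_n$ occurs for all $n\le N$.

Take $s'\in[s,2s]$, and set $Y^{s'}_t=w^{s'}_{I_t}(Z_t)$ and $\varphi_n^{s'}=\varphi^{s'}_{a_{n-1}j_n}(Z_{\eta_n})$. Then
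$$
\mathcal R(s')-Y^{s'}_\zeta=\sum_n\mathbf 1_{\{\tau_{n-1}<\zeta\}}\big(Y^{s'}_{\tau_{n-1}}-Y^{s'}_{\eta_n}\big)+\sum_n\mathbf 1_{B_n}\big(Y^{s'}_{\eta_n}-Y^{s'}_{\tau_n}\big).
$$
Each sum has at most $N+1$ nonzero terms, and every term is $O(\log s)$.

On $[\tau_{n-1},\eta_n]$, the intensities out of regime $a_{n-1}$ are at most $s^Ce^{-\sqrt s}$ by (3.3). By (3.2), the expectation of the first sum is $(m-1)\ell$ times the expected total length of its intervals, up to $o(1)$.

On $B_n$, Lemma 3.4 applies at $Z_{\eta_n}$ with parameter $s'$. By (3.5) and (G1), outside an event of conditional probability $O(s^{-\beta})$, the $n$-th switch occurs, leads to $j_n$, and takes place within distance $s^{-1/10}$ of $Z_{\eta_n}$. In that case $\tau_n-\eta_n\le s^{-1/5}$, and (3.4) gives
$$
Y^{s'}_{\eta_n}-Y^{s'}_{\tau_n}=\log(s'/\ell)+\varphi_n^{s'}+O(s^{-1/10}\log s).
$$
Since $\sum_n\mathbb P(B_n)\le1+\mathbb E[N]$, we obtain
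$$
\mathcal R(s')=\mathbb E[Y^{s'}_\zeta]+(m-1)\ell\,\mathbb E[\zeta]+\mathbb E\Big[\sum_{n=1}^N\mathbf 1_{B_n}\Big(\log\frac{s'}\ell+\varphi_n^{s'}\Big)\Big]+o(1). \tag{3.14}
$$

For $n\le N$, the trajectory avoids $S_{a_{n-1}}$ on $[\tau_{n-1},\tau_n)$. Hence $\eta_n\to\tau_n$ as $s\to\infty$, and $j_n=a_n$ eventually by (C1). Lemma 3.5 and (3.7) give
$$
\varphi^{s'}_n\to\log H_n-1\ \text{ a.s.},\qquad\mathbf 1_{B_n}|\varphi_n^{s'}|\le C+\log\frac1{\rho^*\vee\delta}. \tag{3.15}
$$

*Step 2: proof of (i).* Fix $\delta\in(0,\delta_0)$ and $k\in(1,2]$. Subtract (3.14) for $s'=s$ from (3.14) for $s'=ks$. The stopping times are the same in both, and $Y^{ks}_\zeta\ge Y^s_\zeta$. By (3.15) and dominated convergence,
$$
\liminf_{s\to\infty}\big(\mathcal R(ks)-\mathcal R(s)\big)\ge\mathbb E[N\mathbf 1_{\{\rho^*\ge\delta\}}]\log k .
$$
Concavity gives $(k-1)s\mathcal R'(s)\ge\mathcal R(ks)-\mathcal R(s)$. Letting $\delta\downarrow0$ and $k\downarrow1$, we find $\liminf s\mathcal R'(s)\ge\mathbb E[N]$. On the other hand, Proposition 3.1 says that
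$$
\int_1^s\big(r\mathcal R'(r)-\mathbb E[N]\big)\frac{dr}r\le C .
$$
Since the negative part of the bracket tends to $0$, all the assertions in (i) follow.

*Step 3: proof of (ii).* Take $s'=s$ and $\delta=s^{-1/20}$. By (C2),
$$
(\log s)\,\mathbb E\big[(1+N)\mathbf 1_{\{\rho^*<\delta\}}\big]\le20\,\mathbb E\big[(1+N)\log(1/\rho^*)\mathbf 1_{\{\rho^*<\delta\}}\big]\longrightarrow0 .
$$
The event $\{\rho^*<\delta\}$ therefore contributes $o(1)$ to (3.14). On its complement, $\zeta=T$ and $Y^s_\zeta=0$. By (3.15), (C2) and dominated convergence, we obtain (3.12).

In particular, $\mathcal R(ks)-\mathcal R(s)\to\mathbb E[N]\log k$ for every $k>0$. The concavity inequality of Step 2 holds for $k<1$ as well. Letting $k\downarrow1$ and $k\uparrow1$ gives (3.13).

Finally, write $U^{s,\ell}$ for the value of $U^s$ at the initial condition when the initial intensity is $\ell$. Using $\lambda^s$ as a competitor in (2.5) for another initial intensity $\ell'$ gives
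$$
U^{s,\ell'}-U^{s,\ell}\ge n_s\log(\ell'/\ell)-(m-1)(\ell'-\ell)T .
$$
By (3.12), this reads $(n_s-\mathbb E[N])\log(\ell'/\ell)\le o(1)$. The choices $\ell'=2\ell$ and $\ell'=\ell/2$ show that $n_s\to\mathbb E[N]$. ∎

**Remark 3.7.** Under Assumptions A–C, we have three consequences.

1. At the initial condition, $V=J^s+n_s/s+o(1/s)$. The leading error can thus be estimated without a model, by counting the switches in simulated episodes.
2. By (2.5), the entropy-regularised value $\sup_\lambda\{J-\varepsilon\,\mathrm{KL}\}$ has bias
$$
\varepsilon\mathcal R(1/\varepsilon)=\mathbb E[N]\,\varepsilon\log\frac1\varepsilon+\varepsilon\Big(\mathbb E\sum_{n=1}^N\log\frac{H_n}{e\,\ell}+(m-1)\ell T\Big)+o(\varepsilon).
$$
Its optimal policy $\lambda^{1/\varepsilon}$ loses only $\varepsilon\,\mathbb E[N]+o(\varepsilon)$ in the original problem.
3. In the rescaled variables of Lemma 3.5, $\lambda^s/s\to\bar He^{\theta(\sqrt{\bar H}y)}$. Near the boundary, the flow therefore chooses its own intensity schedule, linear in $s$ and proportional to the cost of delay.

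## 4 Starting and stopping problems

In this section $A=\{0,1\}$, $g=0$, $f_0=0$, $f_1=f$, and the state is not controlled, as in [8] and in the thermal asset example of [3]. We write $\mathcal L=\partial_t+\frac12\Delta$.

We shall use the following bound. If $X$ is a Brownian motion, $\chi$ is the exit time of $Z$ from $Q_r(z)$ and $\tau\le\chi$ is a stopping time, then
$$
r^2\,\mathbb P_z(\tau=\chi)\le\mathbb E_z\big[|X_\tau-x|^2+\tau-t\big]=(d+1)\,\mathbb E_z[\tau-t]. \tag{4.1}
$$

### 4.1 Positive switching costs

**Proposition 4.1.** *Let $c_{01},c_{10}>0$ and $dX_t=\varsigma(t)\,dW_t$ in $\mathbb R^d$, where $\varsigma$ is a positive scalar Lipschitz function. Let $f$ be bounded and Lipschitz, with bounded second derivatives in $x$. Assume that $f$ is nondecreasing in each $x_k$ and that $\partial_{x_1}f\ge e^{-C(1+|x|)}$. Then Assumption C holds whenever $(0,x_0)\notin S_{a_0}$.*

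This covers the one-factor price model used for the thermal asset in [3], with a positive Lipschitz forward curve, once the spot price $P$ is replaced by $P\bar P/(P+\bar P)$ for an arbitrarily large cap $\bar P$.

*Proof.* The estimates below are preserved, up to constants, by a bi-Lipschitz change of time, so we take $\varsigma=1$. By symmetry it suffices to treat $u=u_{01}$ and $S=S_{01}$, for which $H=f$.

Translating strategies in space and time shows that $u$ is Lipschitz for the Euclidean distance. The difference $V_1-V_0$ is the value of a Dynkin game with running reward $f$ and constant obstacles [8], so $u$ is nonincreasing in each $x_k$. On $\{u<\delta_0\}$, (3.1) gives $\mathcal Lu\le f$, with equality outside $S$.

Fix $\bar z$ with $u(\bar z)<\delta_0/2$. There is $r_0>0$, independent of $\bar z$, such that $u<\delta_0$ on $Q_{3r_0}(\bar z)$. On this ball, $\partial_{x_1}f\ge\mu:=e^{-C(1+|\bar x|)}$. The constants $c$ and $C$ below do not depend on $\bar z$.

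*Step 1: a cone of monotonicity.* Start $Z$ at $z\in Q_{r_0}(\bar z)$. Let $\tau$ be the minimum of the hitting time of $S$ and the exit time $\chi$ from $Q_{r_0}(z)$. For a small space-time vector $h$, Itô's formula gives
$$
u(z+h)-u(z)\ge\mathbb E\Big[\int_t^\tau\big(f(Z_r)-f(Z_r+h)\big)dr+\big(u(Z_\chi+h)-u(Z_\chi)\big)\mathbf 1_{\{\tau=\chi\}}\Big].
$$
Take $h=-ae_1+\xi$, where $a\le cr_0^2$ and $\xi$ has Euclidean norm at most $c\mu a$. The integrand is at least $\mu a-C|\xi|$. The last difference is at least $-C|\xi|$, by monotonicity in $x_1$. Using (4.1), we get
$$
u(z-ae_1+\xi)\ge u(z)+\tfrac12\mu a\,\mathbb E[\tau-t]. \tag{4.2}
$$

Hence $S$ is locally the region above a graph in the direction $e_1$, with Euclidean Lipschitz constant $C/\mu$. If $\bar z\in S$, then $S$ contains all nearby points $\bar z+(t,y)$ with $y\in\mathbb R_+^d$ and $y_1\ge C|t|/\mu$. This gives (G3) for $r\le c\mu$, with $\kappa$ depending only on $d$.

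Also, $\mathbb E[\tau-t]\ge c(d_S(z)\wedge r_0)^2$. Taking $z=\bar z+ae_1$, $\xi=0$ and $a=c(d_S(\bar z)\wedge r_0)$ in (4.2) yields
$$
u(\bar z)\ge c\mu\,(d_S(\bar z)\wedge r_0)^3. \tag{4.3}
$$

*Step 2: the cost of delay is positive.* Let $z\in S\cap Q_{r_0}(\bar z)$, and let $\tau'$ be the exit time of $X^1-x_1$ from $(-3a,a)$. Then
$$
\mathbb E[\tau'-t]=3a^2,\qquad\mathbb E\int_t^{\tau'}(X_r-x)\,dr=-2a^3e_1 .
$$
Fourth moments give $\mathbb P(\chi<\tau')\le Ca^4$, so stopping at $\chi$ changes the expected integral of $f$ by $O(a^4)$. By Taylor's formula,
$$
0\le\mathbb E\,u(Z_{\tau'\wedge\chi})\le\mathbb E\int_t^{\tau'\wedge\chi}f(Z_r)\,dr\le3a^2f(z)-2a^3\mu+Ca^4 .
$$
The choice $a=c\mu$ gives $f(z)\ge c\mu^2$.

*Step 3: the radius of nondegeneracy.* Suppose that $u(\bar z)<c\mu^7$ with $c$ small. By (4.3), $d_S(\bar z)$ is at most a small multiple of $\mu^2$. By Step 2, $f\ge c\mu^2$ within distance $d_S(\bar z)$ of $\bar z$, which gives (G1).

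If $\bar z\notin S$, consider the ball of radius $a=c\mu\,d_S(\bar z)$ around $\bar z+\frac12d_S(\bar z)e_1$. It avoids $S$, so $\mathcal Lu=f\ge c\mu^2$ there. Itô's formula gives a point of its closure where $u\ge c\mu^2a^2$. By (4.2), $u(\bar z)$ is at least as large. Thus $u(\bar z)\ge c\mu^4d_S(\bar z)^2$, which is (G2).

We have shown that $\rho_i(t,x)\ge e^{-C(1+|x|)}$. Since $\bar N_i$ is bounded, the Markov property gives $\mathbb E(N-n)^+\le C\,\mathbb P(N\ge n)$. Summing over $n$ shows that $\mathbb E[N^2]<\infty$. Condition (C2) now follows from the Cauchy–Schwarz inequality.

*Step 4: regularity.* For $d=1$, a Lipschitz graph over the time axis satisfies Definition 3.2. For $d\ge2$, we use the following result of Lindgren and Monneau [15, Theorems 1.2 and 1.7, Proposition 4.1], after reversing time. Suppose that $u\ge0$ solves $\mathcal Lu=f\mathbf 1_{\{u>0\}}$ with $f$ positive and Dini continuous. Then at each free boundary point, either the blow-up on $\{t\ge0\}$ is a nonzero polynomial, or the free boundary is locally a $C^1$ graph for the parabolic distance.

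By Step 1, every blow-up vanishes on an open set, which excludes the first case. All points of $\partial S$ are therefore regular, and (C1) holds. ∎

### 4.2 Zero switching costs

When $c_{01}=c_{10}=0$, we have a regular control problem with value $\mathbb E\int_0^Tf(Z_t)^+dt$. Its optimal control changes value infinitely often once $Z$ reaches $\{f=0\}$. The flow still converges, but more slowly.

**Theorem 4.2.** *Let $c_{01}=c_{10}=0$ and $X=x_0+W$, and let $p(t,\cdot)$ be the density of $X_t$. Let $f\in C_b^2([0,T]\times\mathbb R^d)$ satisfy $f(0,x_0)\ne0$ and $|\nabla f|\ge k_0$ on $\{|f|\le k_0\}$, for some $k_0>0$. Put*
$$
\Gamma=\int_0^T\!\!\int_{\{f(t,\cdot)=0\}}|\nabla f|^{1/3}\,p\;d\mathcal H^{d-1}dt .
$$
*Then*
$$
\mathcal R(s)=\Big(\frac\Gamma2+o(1)\Big)s^{1/3}(\log s)^{2/3},\qquad\mathcal R'(s)=\Big(\frac\Gamma6+o(1)\Big)\Big(\frac{\log s}s\Big)^{2/3}.
$$

*Proof.* Put $\varepsilon=(\log s/s)^{1/3}$ and $D=U_1^s-U_0^s$. By (2.4),
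$$
\mathcal LD=2\ell\sinh D-sf,\qquad D(T,\cdot)=0. \tag{4.4}
$$
The maximum principle gives $|D|\le2\log s$ for large $s$. The initial regime thus affects $\mathcal R$ only by $O(\log s)$, and we take $a_0=0$. Again by (2.4),
$$
\mathcal R(s)=\mathbb E\int_0^T\big(sf^++\ell-\ell e^D\big)(Z_t)\,dt. \tag{4.5}
$$

*Step 1: a priori bounds.* Suppose that $f(z)=a\ge M\varepsilon$. Then $f\ge a/2$ on $Q_{ca}(z)$. Let $\tau$ be the first time at which $Z$ leaves this ball or $D(Z)\ge0$; note that $\tau\le T$. By (4.4) and (4.1),
$$
D(z)\ge\big(\tfrac12sa-Ca^{-2}\log s\big)\mathbb E[\tau-t]\ge0,
$$
provided that $M$ is large. Symmetrically, $D\le0$ on $\{f\le-M\varepsilon\}$.

Now let $M$ be arbitrary and $|f(z)|\le M\varepsilon$. Define $D_*$ by $2\ell\sinh D_*=C's\varepsilon$. Let $\tau$ be the first time at which $Z$ leaves $Q_\varepsilon(z)$ or $D(Z)\le D_*$. Since $\varepsilon^{-2}\log s=s\varepsilon$, the same argument gives
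$$
D(z)\le D_*+(M+C-C')\,s\varepsilon\,\mathbb E[\tau-t].
$$
We choose $C'=M+C$ and argue in the same way for $-D$. This yields
$$
e^{|D|}\le C_M\,s\varepsilon\qquad\text{on }\{|f|\le M\varepsilon\}. \tag{4.6}
$$

*Step 2: the profile.* Let $\psi(y)=y-y^3/3$ on $[-1,1]$, extended by $\pm\frac23$ outside. Suppose that $z^s\to\bar z$ with $\bar t<T$, and that $f(z^s)/\varepsilon\to v\in\mathbb R$. With $k=|\nabla f(\bar z)|$, we claim that
$$
D(z^s)/\log s\longrightarrow\psi(vk^{-2/3}). \tag{4.7}
$$

The function $\tilde D(t,x)=D(t^s+\varepsilon^2t,\,x^s+\varepsilon x)/\log s$ solves
$$
\mathcal L\tilde D=\frac{2\ell\sinh D}{s\varepsilon}-\frac f\varepsilon .
$$
The right-hand side is locally bounded by (4.6), so $\tilde D$ is relatively compact on $[0,\infty)\times\mathbb R^d$. Put $y=v+\nabla f(\bar z)\cdot x$. Since $s\varepsilon=s^{2/3+o(1)}$, every limit $\bar D$ satisfies $|\bar D|\le\frac23$ and
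$$
\mathcal L\bar D\ge-y\ \text{ on }\{\bar D>-\tfrac23\},\qquad\mathcal L\bar D\le-y\ \text{ on }\{\bar D<\tfrac23\}.
$$

The function $\Psi=\psi(yk^{-2/3})$ satisfies $\mathcal L\Psi=-y\mathbf 1_{\{|y|<k^{2/3}\}}$. On $\{\bar D>\Psi\}$ we have $\bar D>-\frac23$ and $y<k^{2/3}$, so $\mathcal L(\bar D-\Psi)\ge0$ there. Brownian motion leaves this set almost surely, and $\bar D-\Psi$ is bounded. By optional stopping, the set is empty. The reverse inequality is symmetric, which proves (4.7).

*Step 3: integration.* Fix $0<a<k_0^{2/3}$. Let $h$ be a smooth nondecreasing function equal to $0$ on $(-\infty,-a]$ and to $1$ on $[a,\infty)$. Put $\omega=h(f/\varepsilon)$ and $m_2=\int v^2h'(v)\,dv$. By (4.4),
$$
\ell e^D=\omega(\mathcal LD+sf)+\ell\big(\omega e^{-D}+(1-\omega)e^D\big).
$$
Take $M\ge a$ as in the first part of Step 1. The last term is at most $\ell$ outside the band $\{|f|\le M\varepsilon\}$. Inside the band it is $O(s\varepsilon)$ by (4.6). It is also $o(s\varepsilon)$ there, locally uniformly in $[0,T)\times\mathbb R^d$, by (4.7) and the choice of $a$.

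At each time, the band meets every unit cube in a set of volume $O(\varepsilon)$. It avoids a neighbourhood of $(0,x_0)$, so $p$ and $\nabla p$ are bounded on it and have Gaussian decay. The last term therefore contributes $o(s\varepsilon^2)$ to (4.5), and
$$
\mathcal R(s)=s\iint(f^+-\omega f)\,p-\iint\omega\,p\,\mathcal LD+o(s\varepsilon^2).
$$

Write $k=|\nabla f|$, and let $\int_\Sigma$ denote the integral over $\{f=0\}$ with respect to $p\,d\mathcal H^{d-1}dt$. Since $\int(v^+-vh(v))\,dv=m_2/2$, the coarea formula gives
$$
s\iint(f^+-\omega f)\,p=\frac{s\varepsilon^2}2\Big(\int_\Sigma\frac{m_2}k+o(1)\Big).
$$
Integrating by parts and using $\partial_tp=\frac12\Delta p$, we find
$$
\iint\omega\,p\,\mathcal LD=\frac1{2\varepsilon^2}\iint D\,p\,k^2h''(f/\varepsilon)+O(\log s).
$$
Now $\int h''(v)\psi(vk^{-2/3})\,dv=m_2k^{-2}-k^{-2/3}$ and $\varepsilon^{-1}\log s=s\varepsilon^2$. By (4.7) and the coarea formula,
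$$
\iint\omega\,p\,\mathcal LD=\frac{s\varepsilon^2}2\Big(\int_\Sigma\Big(\frac{m_2}k-k^{1/3}\Big)+o(1)\Big).
$$
The terms containing $m_2$ cancel, and $\mathcal R(s)=(\Gamma/2+o(1))s\varepsilon^2$. The function $s\varepsilon^2$ is regularly varying with index $\frac13$, and $\mathcal R'$ is monotone. The monotone density theorem gives the asymptotics of $\mathcal R'$. ∎

**Remark 4.3.** The profile $\Psi$ solves the double obstacle problem of a switching problem with a positive cost. In the original units this cost is $\frac23(\log s)/s$. The flow thus creates a hysteresis band $|f|<|\nabla f|^{2/3}\varepsilon$, although switching is free. For genuine small costs, the cube-root law for the width of such a band goes back to Dixit [4].
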